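\documentclass{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}{\textsc{Rec-APC}}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}

\begin{document}

\title{A Short Proof of Convergence in Recommender Systems\\ with Churn and Aggregated Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender system (RS) that knows only population-level preferences has to learn about its current user at the risk of losing that user. Keinan and Ben-Porat modeled this problem and proved that, if the entries of the preference matrix are distinct, an optimal policy eventually repeats a single category. Their proof follows the posterior belief through the simplex. In this paper, we give a proof that follows one number, the ratio of consecutive tail sums of the survival probabilities. A variance identity shows that this ratio converges and that its limit is an entry of every row used infinitely often. The same identity covers the wider class of well-separated instances, shows that every instance has an eventually constant optimal policy, and bounds the number of switches independently of the prior.
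\end{abstract}

\section{Introduction}

Recommender systems (RSs) often serve users whom they cannot identify. Such a system may know which types of users exist and what each type tends to enjoy, but it learns about the present user only through feedback. That feedback is costly, because a poor recommendation may end the session.

Keinan and Ben-Porat~\cite{kb25a} capture this tension in a model called $\prob$, for recommendation with aggregated preferences under churn. A user of hidden type receives recommendations until the first dislike, and the RS maximizes the expected number of likes. Their main theorem states that exploration ends: under a distinctness assumption on the preferences, an optimal policy recommends the same category from some round on. The proof shows that the belief is rarely far from the vertices of the simplex, determines the optimal action near each vertex, and rules out jumps between vertices.

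In this paper, we prove the theorem without locating the belief. Let $R_t$ be the expected number of rounds, from round $t$ on, in which the user is present. Under an optimal policy, $R_{t+1}/R_t$ and $R_{t+2}/R_t$ turn out to be the first two moments of a random variable that equals either $1$ or a like-probability of the current category. Its variance is nonnegative, so the ratios $R_{t+1}/R_t$ never decrease. They therefore converge, the variance vanishes, and the limit identifies the category.

\subsection{Our contribution}

Our main contribution is a short, self-contained proof of the following result of~\cite{kb25a}.

\begin{theorem}[Informal statement of Theorem~\ref{thm:convergence}]
If no two like-probabilities coincide, every optimal policy is eventually constant.
\end{theorem}

The proof consists of one identity (Lemma~\ref{lemma:moments}) and one monotone limit (Lemma~\ref{lemma:limit}). It needs no Bellman equation, Lipschitz estimate, or concentration threshold. Two more short steps give the strongest form of the theorem in~\cite{kb25a,kb25b}, which concerns well-separated instances (Theorem~\ref{thm:separated}).

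Our second contribution is a pair of by-products, which the proof above does not use. Every instance, whatever its ties, has an eventually constant optimal policy (Theorem~\ref{thm:ties}). In addition, if the entries are $\gamma$ apart from each other and from $1$, an optimal policy switches category at most $2/\gamma^2$ times (Proposition~\ref{prop:switches}).

\subsection{Related work}

Two strands of work bear on our argument: planning under churn, and the reliability theory of mixed populations.

\paragraph{Sequential recommendation with churn}
Ben-Porat et al.~\cite{departing} introduced departing bandits. For two types and two categories, they found an optimal policy that switches at most once.

The work closest to ours is that of Keinan and Ben-Porat~\cite{kb25a}, who allow any number of types and categories. Their proof has five parts: a lower bound on the growth of the value at unconcentrated beliefs (their Theorem~4.2), a count of those beliefs (Corollary~4.3), Lipschitz continuity of the value, optimality of the myopic action near a vertex (Theorem~4.4), and the exclusion of jumps (Lemma~4.5). A later version~\cite{kb25b} treats well-separated instances and is also organized around belief concentration. We know of no other proof.

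We take an idea from their Theorem~4.2, which compares the optimal policy with one that repeats its current category, and obtains a monotone potential whose growth is bounded below by a variance. Our ratio is an increasing function of that potential. What is new is the exact moment identity, and the observation that the limit of the potential already determines the category. We do not invoke any of their lemmas.

\paragraph{Mixed populations}
It is classical that a mixture of exponential lifetimes has a decreasing failure rate~\cite{proschan}, and that under regularity conditions the failure rate of a mixture approaches that of its strongest component~\cite{burnin}. Lemma~\ref{lemma:limit} is an analogue for a controlled lifetime, and it rests on the same familiar fact that moment sequences are log-convex. These results are background only.

\section{Problem Definition}

In this section, we recall the model of~\cite{kb25a} and record the consequence of optimality on which our proof rests.

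\subsection{The Model}

An instance $\langle M,K,\bm q,\bm P\rangle$ consists of a finite set $M$ of \emph{user types}, a finite set $K$ of \emph{categories}, a prior $\bm q$ on $M$, and a matrix $\bm P\in[0,1]^{K\times M}$. Rows correspond to categories and columns to types. Types of prior zero affect no policy's value, so we discard them and take $\bm q$ to be positive. As in~\cite{kb25a}, we assume throughout that the largest entry $p_{\max}$ of $\bm P$ is less than $1$.\footnote{Otherwise, repeating a category whose row contains a $1$ has infinite value.}

\paragraph{User session}
A user arrives with a hidden type $m\sim\bm q$. In each round $t=1,2,\dots$, the RS recommends a category $k$. With probability $\bm P(k,m)$, the user likes it and stays for the next round. Otherwise, the user leaves.

\paragraph{Recommendation policy}
A user who is still present has liked everything so far. A \emph{policy} is therefore a sequence $\pi=(\pi_t)_{t\ge1}$ of categories.

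\paragraph{Social welfare}
The \emph{value} of $\pi$ is the expected number of likes,
\[
V^\pi=\sum_{m\in M}\bm q(m)\sum_{t=1}^\infty\prod_{j=1}^t\bm P(\pi_j,m),
\]
and $\pi$ is \emph{optimal} if it maximizes $V^\pi$. The series converges uniformly in $\pi$, so $V^\pi$ is continuous on the compact space $K^{\mathbb N}$, and an optimal policy exists.

\subsection{Survival Weights}

Fix a policy $\pi$. For $t\ge1$, define
\[
w_t(m)=\bm q(m)\prod_{j=1}^{t-1}\bm P(\pi_j,m),\qquad
S_t=\sum_{m\in M}w_t(m),\qquad
R_t=\sum_{s=t}^\infty S_s .
\]
Thus $w_t(m)$ is the probability that the user has type $m$ and is present in round $t$. We have $R_1=1+V^\pi$ and $R_2=V^\pi$. Summing $S_{s+1}\le p_{\max}S_s$ over $s\ge t$ gives $R_{t+1}\le p_{\max}R_t$.

\begin{observation}\label{obs:repeat}
If $\pi$ is optimal, then for every round $t$ and category $k$,
\[
\sum_{m\in M}\frac{w_t(m)}{1-\bm P(k,m)}\le R_t .
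\]
\end{observation}

Indeed, recommending $k$ forever from round $t$ on leaves $S_1,\dots,S_{t-1}$ unchanged and replaces $R_t$ by the left-hand side. This cannot increase $1+V^\pi=S_1+\dots+S_{t-1}+R_t$.

\section{Convergence of Optimal Policies}\label{sec:convergence}

In this section, we prove the convergence theorem, first as stated in~\cite[Theorem~4.1]{kb25a} and then for well-separated instances.

\subsection{Distinct Preferences}

An instance has \emph{distinct preferences} (DP) if no two entries of $\bm P$ are equal.

\begin{theorem}\label{thm:convergence}
Let $\pi$ be an optimal policy of a DP instance. Then there is a finite $T$ such that $\pi_{t+1}=\pi_t$ for all $t\ge T$.
\end{theorem}

The proof uses two lemmas, neither of which assumes DP. The first turns the slack in Observation~\ref{obs:repeat} into probability mass at the point $1$.

\begin{lemma}\label{lemma:moments}
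Let $\pi$ be optimal and let $R_t>0$. There is a random variable $Y_t$, each of whose values is $1$ or an entry of row $\pi_t$, such that
\[
\E{Y_t}=\frac{R_{t+1}}{R_t}\qquad\text{and}\qquad \E{Y_t^2}=\frac{R_{t+2}}{R_t}.
\]
\end{lemma}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lemma:moments}]
Write $x_m=\bm P(\pi_t,m)$. By Observation~\ref{obs:repeat}, $R_t=D+\sum_m w_t(m)/(1-x_m)$ for some $D\ge0$. Subtract $S_t=\sum_m w_t(m)$ from both sides, and then subtract $S_{t+1}=\sum_m w_t(m)x_m$. Since $\frac{x^j}{1-x}-x^j=\frac{x^{j+1}}{1-x}$, we obtain
\begin{equation}\label{eq:moments}
R_{t+j}=D+\sum_{m\in M}\frac{w_t(m)}{1-x_m}\,x_m^{\,j}\qquad\text{for } j=0,1,2 .
\end{equation}
Place mass $D/R_t$ at $1$ and, for each $m$, mass $w_t(m)/\big((1-x_m)R_t\big)$ at $x_m$. The case $j=0$ of~\eqref{eq:moments} says that this is a probability distribution. The cases $j=1,2$ give its moments.
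\end{proof}

\begin{lemma}\label{lemma:limit}
Let $\pi$ be optimal and let $\bm P\ne0$. Then every $R_t$ is positive, the ratios $z_t=R_{t+1}/R_t$ are nondecreasing with a limit $\rho\le p_{\max}$, and $\Pr(Y_t=\rho)\to1$.
\end{lemma}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lemma:limit}]
Both $R_1$ and $R_2=V^\pi$ are positive, because $\bm P\ne0$. If $R_t,R_{t+1}>0$, then $\E{Y_t}>0$, so $\E{Y_t^2}>0$ and $R_{t+2}>0$. Hence $0<z_t\le p_{\max}$ for all $t$. By Lemma~\ref{lemma:moments}, $\E{Y_t}=z_t$ and $\E{Y_t^2}=z_tz_{t+1}$, so
\[
\operatorname{Var}(Y_t)=z_t\,(z_{t+1}-z_t).
\]
A variance is nonnegative, so $z_t$ is nondecreasing and has a limit $\rho\le p_{\max}$. Consequently,
\[
\E{(Y_t-\rho)^2}=z_t\,(z_{t+1}-z_t)+(z_t-\rho)^2\longrightarrow0 .
\]
All the $Y_t$ take values in one finite set, so $\Pr(Y_t\ne\rho)\to0$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:convergence}]
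If $\bm P=0$, then DP forces $|K|=1$ and there is nothing to prove. Otherwise, Lemma~\ref{lemma:limit} shows that $\rho$ is a value of $Y_t$ for all large $t$. Since $\rho<1$, it is an entry of row $\pi_t$. By DP, only one row contains $\rho$.
\end{proof}

\subsection{Well-separated Instances}

Following~\cite{kb25b}, call an instance \emph{well-separated} if the entries within each row are distinct and each column has a unique largest entry. Under our standing assumptions, this is the condition $c>0$ of~\cite[Appendix~D]{kb25a}. Every DP instance satisfies it.

\begin{theorem}\label{thm:separated}
Let $\pi$ be an optimal policy of a well-separated instance. Then there is a type $m$ such that, for all large $t$, the category $\pi_t$ is the unique maximizer of $\bm P(\cdot,m)$.
\end{theorem}

Several rows may now contain $\rho$, so we also identify its column. In the setting of Lemma~\ref{lemma:limit}, put
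\[
a_t(m)=\frac{w_t(m)}{R_t},\qquad
\varepsilon_t=\sum_{m\,:\,\bm P(\pi_t,m)\ne\rho}a_t(m).
\]
Then $\sum_m a_t(m)=1-z_t\ge1-\rho$. Type $m$ contributes mass at least $a_t(m)$ to the distribution of $Y_t$ at the point $\bm P(\pi_t,m)$, so $\varepsilon_t\le\Pr(Y_t\ne\rho)\to0$. The next lemma holds for every nonzero matrix.

\begin{lemma}\label{lemma:type}
Let $\pi$ be optimal and let $\bm P\ne0$. There are a type $m$ and a round $T$ such that $\bm P(\pi_t,m)=\rho$ for all $t\ge T$.
\end{lemma}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lemma:type}]
Let $\eta=(1-\rho)/|M|$. Choose $T$ with $\varepsilon_t<\eta$ for all $t\ge T$, and choose $m$ with $a_T(m)\ge\eta$. Whenever $t\ge T$ and $a_t(m)\ge\eta$, the definition of $\varepsilon_t$ forces $\bm P(\pi_t,m)=\rho$, and then $a_{t+1}(m)=a_t(m)\,\rho/z_t\ge\eta$. The claim follows by induction.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:separated}]
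If $\bm P=0$, then again $|K|=1$. Otherwise, take $m$ and $T$ from Lemma~\ref{lemma:type}. For $t\ge T$, no other type has the entry $\rho$ in row $\pi_t$, so $a_t(m)=1-z_t-\varepsilon_t\to1-\rho$. Observation~\ref{obs:repeat} gives $a_t(m)\le1-\bm P(k,m)$ for every $k$, and in the limit $\bm P(k,m)\le\rho$. Hence, for all $t\ge T$, the category $\pi_t$ attains the unique maximum of column $m$.
\end{proof}

When $\bm P\neq0$, this proof also recovers convergence of the belief to a vertex: the posterior probability of $m$ in round $t$ is $w_t(m)/S_t=a_t(m)/(1-z_t)$, which tends to $1$.

\section{Ties and the Number of Switches}\label{sec:consequences}

In this section, we state two further consequences of the lemmas. Their proofs are in Appendix~\ref{sec:omitted}.

With arbitrary ties, an optimal policy may switch forever, for instance between two copies of one category. The next theorem shows that such late switches make no difference to any user who is still present.

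\begin{theorem}\label{thm:ties}
Let $\pi$ be an optimal policy of any instance. There is a round $T$ such that $\bm P(\pi_t,m)=\bm P(\pi_T,m)$ for all $t\ge T$ and all $m$ with $w_T(m)>0$. In particular, every instance has an eventually constant optimal policy.
\end{theorem}

Thus, if $\bm P$ has positive entries and no two identical rows, every optimal policy is eventually constant. Next, we count switches.

\begin{proposition}\label{prop:switches}
Let $\gamma>0$. Suppose that $p_{\max}\le1-\gamma$ and that any two entries in different rows differ by at least $\gamma$. Then every optimal policy has at most $2/\gamma^2$ rounds $t$ with $\pi_{t+1}\ne\pi_t$.
\end{proposition}

Every DP instance meets this hypothesis for some $\gamma$, and the bound does not involve the prior. The \emph{time} of the last switch admits no such bound, as we now show with a matrix from~\cite[Appendix~D]{kb25a}.

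\begin{example}
Let $K=\{k_1,k_2\}$, $M=\{m_1,m_2\}$, and
\[
\bm P=\begin{pmatrix}0.8&0.5\\0.7&0.6\end{pmatrix}.
\]
Each round multiplies $w_t(m_1)/w_t(m_2)$ by $8/5$ or $7/6$, so the belief tends to $m_1$. By Theorem~\ref{thm:separated} and the comment after its proof, an optimal policy recommends $k_1$ from some round $T$ on. Then $R_T=5w_T(m_1)+2w_T(m_2)$. Inserting one $k_2$ in round $T$ would give $4.5w_T(m_1)+2.2w_T(m_2)$ instead, so optimality requires
\[
\frac25\le\frac{w_T(m_1)}{w_T(m_2)}\le\left(\frac85\right)^{T-1}\frac{\bm q(m_1)}{\bm q(m_2)} .
\]
Hence $T\to\infty$ as $\bm q(m_1)\to0$.
\end{example}

\section{Discussion and Future Work}

We have derived convergence in $\prob$ from the variance of a single random variable per round. The argument replaces the analysis of the belief near the vertices. In exchange, it does not produce the explicit neighborhood in which the myopic action is optimal~\cite[Theorem~4.4]{kb25a}, which remains useful for computation.

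Two questions seem natural. First, we do not know whether the quadratic dependence on $1/\gamma$ in Proposition~\ref{prop:switches} is necessary. Second, Equation~\eqref{eq:moments} relies on the session ending at the first dislike. It would be interesting to find a counterpart for users who may stay after a dislike, as in~\cite{departing}.

\begin{thebibliography}{9}

\bibitem{departing}
O.~Ben-Porat, L.~Cohen, L.~Leqi, Z.~C. Lipton, and Y.~Mansour.
\newblock Modeling attrition in recommender systems with departing bandits.
\newblock In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, pages 6072--6079, 2022.

\bibitem{burnin}
H.~W. Block, J.~Mi, and T.~H. Savits.
\newblock Burn-in and mixed populations.
\newblock \emph{Journal of Applied Probability}, 30(3):692--702, 1993.

\bibitem{kb25a}
G.~Keinan and O.~Ben-Porat.
\newblock Modeling churn in recommender systems with aggregated preferences.
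\newblock arXiv:2502.18483, 2025.

\bibitem{kb25b}
G.~Keinan and O.~Ben-Porat.
\newblock Churn-aware recommendation planning under aggregated preference feedback.
\newblock arXiv:2507.04513, 2025.

\bibitem{proschan}
F.~Proschan.
\newblock Theoretical explanation of observed decreasing failure rate.
\newblock \emph{Technometrics}, 5(3):375--383, 1963.

\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:consequences}}\label{sec:omitted}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:ties}]
Let $A$ be the set of categories that $\pi$ uses infinitely often, and choose $T$ with $\pi_t\in A$ for all $t\ge T$. Let $N$ be the set of types $m$ for which $w_T(m)>0$ and $\bm P(\cdot,m)$ is not constant on $A$. We must show that $N$ is empty.

Suppose it is not. Form the instance with types $N$, categories $A$, prior proportional to $w_T$ on $N$, and the corresponding submatrix of $\bm P$. This submatrix is nonzero, since its columns are not constant. The tail $(\pi_t)_{t\ge T}$ is optimal for the new instance. Indeed, replacing it by another sequence over $A$ does not change the weights of any type outside $N$, so a better tail would improve $\pi$. Lemma~\ref{lemma:type}, applied to the new instance, gives a type $m\in N$ for which $\bm P(\pi_t,m)$ is eventually constant. Every category of $A$ recurs, so $\bm P(\cdot,m)$ is constant on $A$. This contradicts $m\in N$.

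Finally, the policy that agrees with $\pi$ up to round $T$ and then repeats $\pi_T$ has the same weights as $\pi$. It is therefore optimal.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Proposition~\ref{prop:switches}]
If $\bm P=0$, the hypothesis forces $|K|=1$, so assume $\bm P\ne0$. From $\E{Y_t}=z_t$ and $\E{Y_t^2}=z_tz_{t+1}$, we get
\[
d_t:=\E{(Y_t-z_{t+1})^2}+\E{(Y_{t+1}-z_{t+1})^2}=z_{t+1}z_{t+2}-z_tz_{t+1}.
\]
The $d_t$ are nonnegative, and their sum telescopes to at most $\rho^2\le1$.

Suppose that $\pi_t\ne\pi_{t+1}$, and let $y$ and $y'$ be any values of $Y_t$ and $Y_{t+1}$. If one of them is $1$, its distance from $z_{t+1}\le p_{\max}$ is at least $\gamma$. Otherwise, they are entries of different rows, and $|y-y'|\ge\gamma$. In both cases,
\[
(y-z_{t+1})^2+(y'-z_{t+1})^2\ge\gamma^2/2 .
\]
Hence $d_t\ge\gamma^2/2$ at every switch, and there are at most $2/\gamma^2$ switches.
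\end{proof}

\end{document}
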